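# Instance-Optimal Adaptive Computation of Matrix Functions by Jumping Spectral Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum-adaptive iterations such as PRISM compute polar factors and inverse roots with matrix products alone, using cheap sketches to choose their coefficients. We determine how much this adaptivity can save, on every spectrum. The answer is governed by
$$H=\sum_i\log_2\bigl(1+\ln(\lambda_i/\lambda_{i+1})\bigr),$$
where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues or squared singular values. This quantity ranges from order $\log\log\kappa$ to order $\log\kappa$, where $\kappa$ is the condition number. We give a rule for the coefficient of the cubic Newton–Schulz step that reaches accuracy $\varepsilon$ in $O(1+H+\log\log(1/\varepsilon))$ steps. It needs no spectral information, uses one sketch vector, and tolerates rounding errors. On every spectrum this count is optimal up to a constant factor, even against arbitrary multiplication schemes that are told each eigenvalue to within one percent. If each eigenvalue is spread into a random cluster of size polynomial in this count, it is optimal against schemes that are told the eigenvalues exactly. A second algorithm also covers inverses and inverse roots. Its competitive ratio tends to one as the competitor's information becomes coarser, and it attains the exact leading constant on spectra that fill a bounded number of bands.

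## 1 Introduction

Optimizers such as Shampoo (Gupta et al., 2018) and Muon (Jordan et al., 2024) repeatedly evaluate an inverse root or a polar factor. On accelerators these are often computed by polynomial iterations, whose cost is the number of matrix products. Classical Newton–Schulz takes order $\log\kappa$ products (Higham, 2008). Schedules optimized for an interval containing the spectrum improve the constant (Chen and Chow, 2014; Amsel et al., 2025; Grishina et al., 2025).

Yang et al. (2026) proposed to dispense with the interval. Their method, PRISM, examines the current iterate through a sketch and fits the next polynomial to it. For the polar factor, its cubic step is
$$X_{k+1}=X_k(I+\alpha_kR_k),\qquad R_k=I-X_k^TX_k, \tag{1}$$
with a fitted $\alpha_k\in[1/2,1]$. Their experiments show speedups, while their theorems recover the classical rate up to a few iterations. This leaves a basic question open. *How many products does a given spectrum require, and can a method that is told nothing about the spectrum achieve that number?*

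We answer both parts. What matters is how the spectrum is arranged on a logarithmic scale. A stretch of length $d$ that is filled with eigenvalues costs order $d$ products. An empty stretch of the same length costs only order $\log d$. To cross it at that price, one lets the large eigenvalues converge quadratically and then takes a single step (1) with a very large $\alpha_k$. The constraint $\alpha_k\le1$ rules out this step. Under that constraint a singular value can at most double, so at least $\log_2\kappa-1$ steps are needed on every input of norm at most one.

**Contributions.** Our main results are the following.

- **Distribution-free acceleration beyond the condition number.** With a new rule for $\alpha_k$, iteration (1) needs $O(1+H+\log\log(1/\varepsilon))$ steps (Theorem 1). For a bounded number of clusters, this is exponentially fewer than PRISM or any schedule designed for an interval. The bound is independent of the dimension and holds under perturbations of size $u\lesssim\min(\varepsilon,1/\kappa)$.
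- **Optimality on every spectrum.** No scheme built from products and linear combinations does better by more than a constant factor if it knows the eigenvalues to a fixed relative accuracy (Theorem 2). Exact knowledge does not help once each cluster contains enough random eigenvalues (Theorem 3).
- **Inverse roots and the optimal leading constant.** One algorithm handles polar factors, inverses and inverse $p$-th roots. Apart from $O(\log\log(1/\varepsilon))$ final products, it is within a factor $1+O(\sqrt{\log(2L)/L})$ of the best scheme that knows each eigenvalue to a factor $2^L$ (Theorem 4).
- **Products versus Krylov steps.** At fixed relative accuracy, the optimal number of products has the order of the logarithm of the optimal polynomial degree. For spectra with few bands the two agree to leading order (Corollary 5).

## 2 Related Work

**Iterations designed for an interval.** Polar Express (Amsel et al., 2025) is the minimax composition of odd polynomials of prescribed degrees on an interval. Polar Switch (Du and Su, 2026) lowers its cost with numerically optimized circuits of repeated squarings. Any scheme that is accurate on a whole interval needs $\Omega(\log\kappa)$ products. Our lower bounds allow all such circuits as competitors.

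**Spectrum-adaptive iterations.** We take the form of the update, and the use of a sketch to choose its coefficient, from Yang et al. (2026). Topollai and Choromanska (2026) estimate the spectrum from moments and use it to select among interval-based schedules. The closest algorithmic precedent is Pan and Schreiber (1991). For the pseudoinverse, they detect a gap by testing whether $XA$ is nearly idempotent, and then apply a cubic polynomial with a large slope at zero. The idea of jumping a gap is theirs. We are not aware of an earlier bound in terms of $H$, or of an instance-wise optimality theorem, for any of these methods.

**Polynomial degree on clustered spectra.** Krylov methods are well known to benefit from clusters; see Soliman et al. (2025) for recent upper bounds. Replacing eigenvalues by small intervals goes back to Greenbaum (1989). The closest lower bound is Theorem 1.7 of Kelner et al. (2022), which concerns gradient queries and is proved by estimating a Green's function. Up to a constant per band, it contains the degree bound in item 4 of our Lemma 6. Applied to a well-separated subset of the spectrum, it also yields a form of Theorem 2 for windows of ratio at least two. We give a different, short proof that allows narrow windows and arbitrary measurable sets, as Theorem 3 requires.

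**Evaluating matrix polynomials.** A general polynomial of degree $D$ needs order $\sqrt D$ products (Paterson and Stockmeyer, 1973). Degree bounds therefore leave an exponential gap, between $\log D$ and $\sqrt D$, in the number of products. Our algorithms close it at the lower end, without being given the spectrum.

## 3 The Gap-Jumping Meta-algorithm

We treat two problems together.

| Target | Input | $M$ | Exponent | Output $X$ | $Y$ |
|---|---|---|---|---|---|
| $\operatorname{polar}(A)$ | $A\in\mathbb R^{m\times n}$ of rank $n$ | $A^TA$ | $p=2$ | $Ah(M)$ | $X^TX$ |
| $A^{-1/p}$ | $A$ symmetric positive definite | $A$ | fixed integer $p\ge1$ | $h(M)$ | $X^pA$ |

Here $h$ is a polynomial. In both cases the residual is
$$R=I-Y=q(M),\qquad q(y)=1-y\,h(y)^p,$$
and the goal is $\|R\|\le\varepsilon$ in the spectral norm. Our algorithms keep $h$ positive on the spectrum, so their relative error is then at most $\varepsilon$. Throughout, $0<\varepsilon\le1/4$, $\ell=\ln(1/\varepsilon)$, and $\kappa$ is the condition number of $A$. Implied constants depend only on $p$ unless stated otherwise.

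Let $\Lambda=(\lambda_1\ge\dots\ge\lambda_n)$ be the eigenvalues of $M$, and put
$$d_i=\ln(\lambda_i/\lambda_{i+1}),\qquad H(\Lambda)=\sum_{i=1}^{n-1}\log_2(1+d_i).$$
Since $d\mapsto\log_2(1+d)$ is subadditive, deleting eigenvalues cannot increase $H$.

The algorithms learn about the input only through estimates satisfying
$$\|B\|\le\operatorname{est}(B)\le2\|B\|. \tag{2}$$
With probability at least $1-\tau$, one Gaussian vector supplies all of them, at $O(\log(n/\tau))$ matrix–vector products each (Appendix A.1).

> **Gap-jumping meta-algorithm**
>
> *Part I: Basic setup*
>
> 1. Maintain $X$, $Y$ and $R=I-Y$. Start from the normalized input, with $X=A$ for the polar factor and $X=I$ for inverse roots.
> 2. To *apply a multiplier* $w$, set $X\leftarrow Xw(Y)$ and $Y\leftarrow Yw(Y)^p$. The Newton multiplier is $w(y)=1+(1-y)/p$.
>
> *Part II: Crossing a gap*
>
> 3. **Detection:** If $YR$ is small but $R$ is not, the eigenvalues of $Y$ have split into a group near $1$ and a group near $0$.
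> 4. **Damping:** Square the residual repeatedly, directly or by Newton steps, until the group near $0$ dominates the sketch.
> 5. **Jumping:** Apply a multiplier proportional to $1+\alpha(1-y)^N$, with $\alpha$ large enough to lift the top of that group to constant size.

**The competitors.** A *program* starts from $A$ and identity matrices and forms transposes, linear combinations and products. Only products are counted, and the coefficients are arbitrary reals. A program for the polar factor must make sense for rectangular inputs, which forces the output form in the table. Once an adaptive method has chosen its coefficients, it is executing a program. Each product at most doubles the degree, so a program with $T$ products has
$$q(0)=1,\qquad \deg q\le(p+1)2^T. \tag{3}$$

For a compact set $E\subset(0,\infty)$, let $\operatorname{OPT}(E,\varepsilon)$ be the least number of products in a program with $|q|\le\varepsilon$ on $E$. Define
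$$\Lambda_\delta=\bigcup_i\,[e^{-\delta}\lambda_i,\;e^{\delta}\lambda_i].$$
Then $\operatorname{OPT}(\Lambda_\delta,\varepsilon)$ is the best cost for a designer who is told each eigenvalue to a factor $e^\delta$ and has unlimited time to choose the coefficients. For a designer who is told the eigenvalues exactly, the best cost is $\operatorname{OPT}(\Lambda,\varepsilon)$.

## 4 Polar Factor: a Case Study on What Adaptivity Can Save

### 4.1 Choosing the Coefficient

Iteration (1) sends a singular value $x$ to $x+\alpha x(1-x^2)$. Suppose some singular values are within $\rho$ of $1$ and the largest remaining one is $s\ll1$. A large $\alpha$ multiplies both $\rho$ and $s$ by about $\alpha$. The choice $\alpha\approx1/s$ is therefore safe once $\rho\lesssim s$, and quadratic convergence achieves this in order $\log\log(1/s)$ steps. The right moment can be recognized because
$$\|XR\|\approx\max(s,\rho),\qquad \|XR^2\|\approx\max(s,\rho^2).$$

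This suggests the following rule. Stop if $\operatorname{est}(R_k)\le\varepsilon$. Otherwise compute $\eta_k=\operatorname{est}(X_kR_k)$ and $\zeta_k=\operatorname{est}(X_kR_k^2)$, and take
$$\alpha_k=\begin{cases}1/(4\eta_k)&\text{if }\eta_k\le1/16\text{ and }\zeta_k\ge\eta_k/3\quad\text{(a jump)},\\ 1/2&\text{otherwise}\quad\text{(a plain step)}.\end{cases} \tag{4}$$

A large coefficient also amplifies rounding errors, so we analyze the perturbed iteration
$$X_{k+1}=X_k(I+\alpha_kR_k)+E_k,\qquad \|E_k\|\le(1+\alpha_k)u,\qquad \|B\|\le\operatorname{est}(B)\le2\max(\|B\|,u). \tag{5}$$
Here $R_k$ is the exact residual of $X_k$. The parameter $u$ models the absolute error in products of matrices of norm $O(1)$, including any dimension factors. Exact arithmetic is the case $u=0$.

**Theorem 1.** *Let $X_0=A$ have full column rank and $1/2\le\|A\|\le1$. Suppose $0\le u\le\min(\varepsilon,1/\kappa)/200$. Then the iteration (4)–(5) stops after*
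$$K=O\bigl(1+H(\Lambda)+\log_2\ell\bigr)$$
*steps, with $\|R_K\|\le\varepsilon$ and*
$$\|X_K-\operatorname{polar}(A)\|\le\varepsilon+(60\kappa+9K)u.$$

*Remark.* The normalization is obtained by dividing $A$ by $\operatorname{est}(A)$. Each step takes two products. Although $\alpha_k$ can be of order $\kappa$, the amplifications from successive jumps do not compound. The proof, in Appendix B.2, follows the cumulative gain $\prod_j(1+\alpha_j)$ as it passes the reciprocals of the singular values.

### 4.2 A Matching Lower Bound for Every Spectrum

For $0<\delta\le1$, write $\beta=25\ln(17/\delta)$.

**Theorem 2.** *For both problems, every spectrum $\Lambda$ and every $\delta\in(0,1]$,*
$$\operatorname{OPT}(\Lambda_\delta,\varepsilon)\ \ge\ T_*:=\frac{H(\Lambda)}{\beta}+\log_2\ell-\log_2\bigl((p+1)\beta\bigr).$$

Thus, for fixed $\delta$, rule (4) uses $O_\delta(1+\operatorname{OPT}(\Lambda_\delta,\varepsilon))$ products on every input.

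Some qualification such as $\delta>0$ is necessary. Given the exact eigenvalues, interpolation and the Paterson–Stockmeyer method use $O(\sqrt n)$ products, however large $H$ is. The next theorem shows that this advantage disappears once the clusters contain polynomially many random points.

**Theorem 3.** *Let $\Lambda$ be any list of $k$ positive numbers, and let $\delta\in(0,1]$ and $\tau\in(0,1)$. Form $\Lambda'$ by replacing each $\lambda\in\Lambda$ with $n_0$ independent values $\lambda e^\xi$, where $\xi$ is uniform on $[-\delta,\delta]$. There is a constant $C=C(p)$ such that, if*
$$n_0\ge C\bigl((1+H(\Lambda)+\log_2\ell)^3+\ln(k/\tau)\bigr),$$
*then $\operatorname{OPT}(\Lambda',\varepsilon)\ge T_*$ with probability at least $1-\tau$. Moreover, $H(\Lambda')\le4(1+H(\Lambda))$ always holds.*

*Remark.* On such a matrix, rule (4) is within a factor $O_\delta(1)$ of the best program written for that very matrix. The bound therefore applies to every way of choosing coefficients, including exact traces or a full eigendecomposition. The proofs are in Appendices B.3 and B.4.

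## 5 Inverses, Inverse Roots and the Optimal Leading Constant

Two refinements reduce the constant factor. Inside a gap, we square $R$ directly, at one product per squaring. Where the spectrum has no large gap, we use a fixed multiplier, called a *sweep*, that amplifies small eigenvalues by about $4^L$ with $L+o(L)$ products. Appendix A.2 states the resulting algorithm. Its parameter $L$ is chosen without reference to the input.

A *$k$-band set* is a union $E=\bigcup_{j=1}^k[a_j,b_j]$ with $a_1>0$, $b_j/a_j\ge e$ and $b_j\le a_{j+1}$. Its weight is
$$W(E)=\sum_{j=1}^k\frac12\log_2\frac{b_j}{a_j}+\sum_{j=1}^{k-1}\log_2\Bigl(1+\ln\frac{a_{j+1}}{b_j}\Bigr).$$

**Theorem 4.** *Assume exact arithmetic and (2). Let $L\ge1$ be an integer and put $\omega=\sqrt{\log_2(2L)/L}$. For both problems and every input, the algorithm of Appendix A.2 reaches $\|R\|\le\varepsilon$. Its number of products $T$ satisfies:*

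1. $T=O\bigl(L(1+H(\Lambda))+\log_2\ell\bigr)$;
2. $T\le(1+O(\omega))\operatorname{OPT}(\Lambda_{L\ln2},\varepsilon)+O(\log_2\ell)$;
3. $T\le(1+O(\omega))\,(W(E)+kL)+O(\log_2\ell)$ *for every $k$-band set $E\supseteq\Lambda$.*

The sign of a symmetric matrix is its polar factor. The upper bounds also extend, with $O(1)$ more products, to $A^{1/2}=A\,A^{-1/2}$ and to the general inverse $(A^TA)^{-1}A^T$.

Let $D(E,\varepsilon)$ be the least degree of a polynomial with $q(0)=1$ and $|q|\le\varepsilon$ on $E$. This is the standard minimax bound on the number of conjugate gradient steps.

**Corollary 5.** *For both problems, the following hold.*

1. *For fixed $\delta\in(0,1]$, uniformly in $\Lambda$ and $\varepsilon$,*
$$1+\operatorname{OPT}(\Lambda_\delta,\varepsilon)\ \asymp\ 1+H(\Lambda)+\log_2\ell\ \asymp\ 1+\log_2D(\Lambda_\delta,\varepsilon).$$
2. *For fixed $\varepsilon$ and $k$-band sets with $W(E)/k\to\infty$,*
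$$\operatorname{OPT}(E,\varepsilon)=(1+o(1))\,W(E)=(1+o(1))\log_2D(E,\varepsilon).$$

## 6 Examples

The table gives the optimal cost for fixed $\varepsilon$ and $\delta$ as $\kappa\to\infty$. Clusters have bounded relative width. Under the constraint $\alpha_k\le1$, every row would cost $\Omega(\log\kappa)$.

| Spectrum | Optimal number of products |
|---|---|
| Bounded consecutive ratios, such as a power law | $\Theta(\log\kappa)$ |
| Clusters at $2^{-j^2}$, $j=1,\dots,k$ | $\Theta(\sqrt{\log\kappa}\,\log\log\kappa)$ |
| $k$ geometrically spaced clusters, $2\le k\le\log\kappa$ | $\Theta\bigl(k\log(1+k^{-1}\log\kappa)\bigr)$ |
| Two clusters | $\Theta(\log\log\kappa)$ |

The first row is a limit on adaptivity. Without large gaps, no fitting procedure improves on Newton–Schulz by more than a constant factor, in the sense of Theorems 2 and 3. The last row shows that adaptivity is essential elsewhere. A fixed program that handles every position of the lower cluster must be accurate on a whole interval, so it costs $\Omega(\log\kappa)$.

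For a small illustration, take singular values $1$, $1/2$, $2\cdot10^{-12}$ and $10^{-12}$, with exact norms. Rule (4) takes six plain steps and one jump, after which all four lie in $[0.12,1.06]$. With $\alpha_k\le1$, the smallest needs at least 37 steps to reach $0.12$.

## 7 Conclusion

At fixed relative resolution, the cost of a polar factor or inverse root is determined by $H$, and a single sketch vector suffices to attain it. The results concern spectral-norm accuracy and programs whose outputs are polynomials in the input. The rounding analysis covers only rule (4), bounds the forward error, and requires $u\kappa\ll1$. It makes no claim about training in half precision. The exact leading constant remains open when $\delta$ is fixed and the number of gaps is proportional to $H$.

## A Algorithms

### A.1 Norm estimates from one sketch vector

Draw $g\sim\mathcal N(0,I_n)$ once. Put $j=\lceil\log_4(n^{3/2}/\tau)\rceil$ and use the power method:
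$$\operatorname{est}(B)=2\bigl(\|(B^TB)^jg\|/\|g\|\bigr)^{1/(2j)}.$$
The upper bound in (2) always holds.

Fix an orthonormal eigenbasis $v_1,\dots,v_n$ of $M$. In exact arithmetic, every $B$ that we estimate has $B^TB$ diagonal in this basis. So the lower bound in (2) holds for all of them, however they are chosen, provided $|\langle g,v_i\rangle|\ge4^{-j}\|g\|$ for every $i$. A coordinate of a uniform unit vector has modulus below $t$ with probability at most $t\sqrt n$. The failure probability is therefore at most $n^{3/2}4^{-j}\le\tau$.

Each $B$ is a product of at most three stored matrices and is only applied to vectors.

### A.2 The algorithm of Theorem 4

Scale the input so that $\lambda_1\in[1/2,1]$. Put
$$J=\bigl\lceil\sqrt{L\log_2(2L)}\,\bigr\rceil,\qquad\gamma=4-1/L,$$
and let $N_0$ be the power of two in $[8L^2,16L^2)$. Let $\mathcal I$ consist of $L$ and the positive multiples of $J$ below $L$. The sweep multiplier is defined by
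$$z_0=\frac y2,\qquad z_{j+1}=\gamma z_j(1-z_j),\qquad w_{\rm sw}(y)=\frac1{L+1}\Bigl(1+\sum_{j\in\mathcal I}\gamma^{j/p}(1-z_j)^{N_0}\Bigr). \tag{6}$$
The recursion is a damped form of the Chebyshev doubling used by Pan and Schreiber (1991). The factor $(1-z_j)^{N_0}$ switches off the $j$-th term when $y\ge\gamma^{-j}$.

Let $c=c(p)$ be a sufficiently large integer, fixed in Appendix B.5. Repeat the following *round*.

1. Apply $w_{\rm sw}$, followed by $cJ$ Newton multipliers.
2. If $\operatorname{est}(R)\le1/2$, apply Newton multipliers until $\operatorname{est}(R)\le\varepsilon$, and return $X$.
3. If $\operatorname{est}(YR)\le1/16$, use repeated squaring to find the first $N\in\{2,4,8,\dots\}$ with $\nu:=\operatorname{est}(YR^N)>2\cdot8^{-N}$. Then apply
$$w_{\rm jump}(y)=\tfrac14\bigl(1+\nu^{-1/p}(1-y)^N\bigr). \tag{7}$$

Applying a multiplier takes at most $p+1$ products once $w(Y)$ has been formed.

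## B Proofs

### B.1 Technical lemma

All the lower bounds come from one lemma. Let $q$ have degree $D\ge1$ and satisfy $q(0)=1$. Let $e^{t_1},\dots,e^{t_D}$ be the moduli of its complex zeros. Define
$$F=\{t:|q(e^t)|\le\varepsilon\},\qquad U(t)=\sum_j\ln(1+e^{t-t_j}),\qquad V(t)=\sum_j\ln|1-e^{t-t_j}|.$$
The function $U$ is convex, and termwise comparison gives $0<U'\le\min(U,D)$. Since $|1-y/z|\ge\bigl|1-y/|z|\bigr|$ for $y>0$, we have $V(t)\le\ln|q(e^t)|$. In particular, $V\le-\ell$ on $F$. We write $|\cdot|$ for the Lebesgue measure of a set.

**Lemma 6.** *Let $\delta\in(0,1]$ and $\beta=25\ln(17/\delta)$.*

1. *If $|F\cap[t-1,t+1]|\ge\delta$, then $U(t)+\ell\le\beta U'(t)$.*
2. *If $[a,b]\subseteq F$, then $U(b)\ge\frac14e^{(b-a)/2}U(a)$.*
3. *If $|F\cap[\ln\lambda-1,\ln\lambda+1]|\ge\delta$ for every $\lambda\in\Lambda$, then $\log_2D\ge H(\Lambda)/\beta+\log_2(\ell/\beta)$.*
4. *If $|q|\le\varepsilon$ on a $k$-band set $E$, then $\log_2D\ge W(E)+\log_2\ell-9k-7$.*

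*Proof of item 1.* Choose $F_0\subseteq F\cap[t-1,t+1]$ of measure $\delta$, and put $\chi(v)=\ln\coth(|v|/2)$. Since $U'\le U$, we have $U(s)\ge U(t)/e$ on $F_0$. Hence, for $s\in F_0$,
$$\frac{U(t)+\ell}{e}\le U(s)-V(s)=\sum_j\chi(s-t_j). \tag{8}$$
We average over $F_0$ and compare the $j$-th term with $\pi_j=1/(1+e^{t_j-t})$, noting that $\sum_j\pi_j=U'(t)$.

Suppose $t_j\le t+2$, so that $\pi_j\ge1/9$. The function $\chi$ decreases in $|v|$ and is at most $\ln(3/|v|)$ for $|v|\le1$. Its average is therefore at most
$$\frac2\delta\int_0^{\delta/2}\ln\frac3v\,dv=\ln\frac{6e}\delta\le9\ln(17/\delta)\,\pi_j.$$

Suppose instead that $v=t_j-t>2$. Then, on $F_0$,
$$\chi(s-t_j)\le\frac2{e^{v-1}-1}\le\frac{10}{1+e^v}\le9\ln(17/\delta)\,\pi_j.$$
Summing in (8) and using $9e<25$ proves the item. ∎

*Proof of item 2.* This is the integral comparison behind the classical $\cos\pi\rho$ theorem at $\rho=1/2$; compare Kjellberg (1960). Let
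$$f(w)=\int_0^w\ln\Bigl|\frac{1+v}{1-v}\Bigr|\,dv=\ln|1-w^2|+w\ln\Bigl|\frac{1+w}{1-w}\Bigr|.$$
The integrand equals $\operatorname{artanh}(2v/(1+v^2))$, which is at least $2v/(1+v^2)$. So $f(w)-\ln(1+w^2)$ increases from $0$ to its limit $2$. For $w\ge1$ this gives $f(w)\le4\ln(1+w^2)$, because $2\le3\ln2$. For $w\le1$,
$$f(w)=\sum_{j\ge1}\frac{w^{2j}}{j(2j-1)}\le(2\ln2)\,w^2\le2\ln(1+w^2).$$

Thus $\Phi(t)=\sum_jf(e^{(t-t_j)/2})$ satisfies $U\le\Phi\le4U$. It is locally absolutely continuous. The identity $wf'(w)=f(w)-\ln|1-w^2|$ gives $\Phi'=(\Phi-V)/2$ almost everywhere. Hence $\Phi'\ge\Phi/2$ on $[a,b]$, and the item follows. ∎

*Proof of item 3.* Convexity and item 1 at $\ln\lambda_{i+1}$ give
$$U(\ln\lambda_i)+\ell\ge(1+d_i/\beta)\bigl(U(\ln\lambda_{i+1})+\ell\bigr).$$
Multiplying these inequalities and using item 1 at $\ln\lambda_1$, we get
$$D\ge U'(\ln\lambda_1)\ge\frac\ell\beta\prod_i(1+d_i/\beta).$$
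Finally, $\log_2(1+d/\beta)\ge\beta^{-1}\log_2(1+d)$ by concavity. ∎

*Proof of item 4.* Item 1 applies at every $\ln a_j$ and $\ln b_j$, with $\delta=1$ and $\beta<71$. It gives $U(\ln a_1)\ge U'(\ln a_1)\ge\ell/71$ and $D\ge U(\ln b_k)/71$.

By item 2, crossing band $j$ multiplies $U$ by at least $\frac14\sqrt{b_j/a_j}$. By item 1 and convexity, crossing the next gap multiplies it by at least $(1+\ln(a_{j+1}/b_j))/71$. Hence $D\ge\ell\,2^{W(E)}4^{-k}71^{-k-1}$, which implies the item. ∎

### B.2 Proof of Theorem 1

Let $\sigma_i=\sqrt{\lambda_i}$, so that $\sigma_n\ge1/(2\kappa)\ge100u$. Put
$$G_k=\prod_{j<k}(1+\alpha_j)\ge(3/2)^k.$$
By Weyl's inequality, the singular values of the iterates can be labeled so that $x_{0,i}=\sigma_i$ and
$$x_{k+1,i}=x_{k,i}\bigl(1+\alpha_k(1-x_{k,i}^2)\bigr)+e_{k,i},\qquad|e_{k,i}|\le(1+\alpha_k)u. \tag{9}$$
This requires the unperturbed values to be positive, which we check below. Call $i$ *pending* at time $k$ if $x_{j,i}<1/2$ for all $j\le k$, and *settled* otherwise.

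**Claim 1.** *Settled values lie in $[0.5,1.3]$. Pending values are at least $\sigma_n$ and grow by a factor of at least $4/3$ per step. A jump occurs only if some index is pending.*

*Proof.* We use induction on $k$. Suppose the iteration does not stop at time $k$. Then $\|R_k\|>\varepsilon/2$.

If no index is pending, then $\eta_k\ge\|R_k\|/2>\varepsilon/4\ge50u$. If also $\eta_k\le1/16$, then $\|R_k\|\le1/8$, so $\zeta_k\le2\max(\eta_k/8,u)=\eta_k/4$. The step is therefore plain.

If some index is pending, then $\eta_k\ge\frac34\sigma_n$, so $\alpha_k\le\kappa$. In both cases $|e_{k,i}|\le2\kappa u\le1/100$.

Now consider the unperturbed update.

- A plain step maps $[0.5,1.3]$ into $[11/16,1]$, and $(0,1/2)$ into $(0,11/16)$.
- A jump moves each value in the direction of $1$, by at most $1/4$. Before a jump, settled values satisfy $|1-x|\le\frac43\eta_k\le1/12$, so they land in $[3/4,5/4]$. Pending values land in $(0,3/4)$.

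This proves positivity and, after adding $e_{k,i}$, the range for settled values. For a pending value $x\ge100u$, the next value is at least
$$x\Bigl(1+\tfrac34\alpha_k-\tfrac{1+\alpha_k}{100}\Bigr)\ge\tfrac43x.\qquad∎$$

**Claim 2.** *If $i$ is pending at time $k$, then $\frac12G_k\sigma_i\le x_{k,i}\le2G_k\sigma_i$. Moreover, $i$ is settled if $G_k\sigma_i\ge1$, and pending if $G_k\sigma_i<1/4$.*

*Proof.* Put $z_k=x_{k,i}/(G_k\sigma_i)$, so $z_0=1$. By (9),
$$z_{k+1}=z_k\Bigl(1-\frac{\alpha_k}{1+\alpha_k}x_{k,i}^2\Bigr)+e_k',\qquad\sum_k|e_k'|\le\sum_k\frac u{G_k\sigma_n}\le6\kappa u\le0.03.$$
If $i$ is pending at time $k$, Claim 1 gives
$$\sum_{j<k}x_{j,i}^2\le\frac14\sum_{j\ge1}(9/16)^j=\frac9{28}.$$
Hence $z_k\ge1-9/28-0.03\ge1/2$. In particular, $G_k\sigma_i<1$.

The bound $z_k\le1.03$ holds up to and including the first time $i$ is settled. From that time on, $G_k\sigma_i\ge1/4$. ∎

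**Claim 3.** *After $j+1$ consecutive plain steps, a value that was settled before them satisfies*
$$\max\bigl(|1-x^2|,\;x|1-x^2|\bigr)\le\max\bigl(\tfrac32(2/3)^{2^j},\,27u\bigr).$$

*Proof.* Put $\rho=|1-x|$. After one plain step, $\rho\le5/16+1/100\le1/3$. The identity $1-x(3-x^2)/2=(1-x)^2(2+x)/2$ shows that each further step gives
$$\rho_{\rm new}\le1.65\rho^2+1.5u\le\max(2\rho^2,9u).$$
Thus $2\rho\le\max((2/3)^{2^j},18u)$. Both quantities in the claim are at most $3\rho$. ∎

**Counting the steps.** Put $t_k=\ln G_k$ and $s_i=\ln(1/\sigma_i)$. Each step increases $t_k$ by at least $\ln(3/2)$. Since $t_0=0$ and $0\le s_1\le\ln2$, every step is of one of three kinds.

*(a) Steps with $|t_k-s_i|\le5$ for some $i$.* The disjoint intervals $[t_k,t_k+\ln\frac32)$ lie in $\bigcup_i[s_i-5,s_i+6]$. This union has measure at most $11+\sum_i\min(11,d_i)\le11(1+H)$, because $\min(1,d)\le\log_2(1+d)$. There are thus $O(1+H)$ such steps.

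*(b) Steps with $s_i+5<t_k<s_{i+1}-5$.* By Claim 2, the pending indices are exactly those above $i$, and their values are at most $2e^{-5}$. Claims 1 and 2 also give
$$x_{k,i+1}(1-x_{k,i+1}^2)\ge\max(\sigma_{i+1}/\sigma_i,\,27u),\qquad\|X_kR_k^2\|\ge u.$$
Suppose $\log_2(1+d_i)+O(1)$ consecutive plain steps have been taken in this range. By Claim 3, the norm $\|X_kR_k\|$ is then attained at a pending index. Therefore
$$\eta_k\le4e^{-5}<\tfrac1{16},\qquad\zeta_k\ge\tfrac34\|X_kR_k\|\ge\tfrac38\eta_k,$$
and the next step in the range is a jump.

Any jump in this range leaves it. Indeed, at a jump $\|X_kR_k^2\|\ge\zeta_k/2\ge\eta_k/6$, whereas a settled value has $x(1-x^2)^2\le2\eta_k^2\le\eta_k/8$. So some pending value is at least $\eta_k/6$. Claim 2 gives $G_k\sigma_{i+1}\ge\eta_k/12$, and hence $G_{k+1}\sigma_{i+1}\ge1/48>e^{-5}$.

The range is empty unless $d_i>20$. It therefore contains $O(\log_2(1+d_i))$ steps, and these sum to $O(H)$.

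*(c) Steps with $t_k>s_n+5$.* All indices are settled, so all steps are plain. By Claim 3, $\|R_k\|\le\varepsilon/2$ after $\log_2\ell+O(1)$ of them, and the iteration stops.

This proves the bound on $K$.

**The forward error.** Li (1995) proved that for $B$ and $\tilde B$ of full column rank, with smallest singular values $\sigma$ and $\tilde\sigma$,
$$\|\operatorname{polar}(B)-\operatorname{polar}(\tilde B)\|\le\Bigl(\frac2{\sigma+\tilde\sigma}+\frac1{\max(\sigma,\tilde\sigma)}\Bigr)\|B-\tilde B\|\le\frac3{\tilde\sigma}\|B-\tilde B\|.$$
The unperturbed update preserves the polar factor, by positivity. Claims 1 and 2 give $\sigma_{\min}(X_{k+1})\ge\frac12\min(1,G_{k+1}\sigma_n)$. At a jump some index is pending, so $\eta_k\ge\frac38G_k\sigma_n$ and $\alpha_k\le2/(3G_k\sigma_n)$. For either kind of step, it follows that
$$\|\operatorname{polar}(X_{k+1})-\operatorname{polar}(X_k)\|\le6(1+\alpha_k)u+\frac{6u}{G_k\sigma_n}\le9u+\frac{10u}{G_k\sigma_n}.$$
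These terms sum to at most $(9K+60\kappa)u$. Finally, $\|X_K-\operatorname{polar}(X_K)\|\le\|R_K\|\le\varepsilon$. ∎

### B.3 Proof of Theorem 2

If $|q|\le\varepsilon$ on $\Lambda_\delta$, then $q$ is nonconstant and $F$ contains $[\ln\lambda-\delta,\ln\lambda+\delta]$ for every $\lambda\in\Lambda$. Combine item 3 of Lemma 6 with (3). ∎

### B.4 Proof of Theorem 3

We use two standard facts.

- A family of sets defined by one polynomial inequality of degree $d$ in the point and in $r$ real parameters has VC dimension at most $2r\log_2(8ed)$ (Goldberg and Jerrum, 1995).
- For such a family of VC dimension $v$, an independent sample of size $O(v+\ln(2/\tau'))$ meets every member of probability at least $1/2$, except with probability $\tau'$ (Blumer et al., 1989).

We may assume $T_*>0$. Put $T=\lfloor T_*\rfloor$. On a scalar input $x$, every program with at most $T$ products has the form
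$$v_{-1}=1,\quad v_0=x,\quad v_j=\Bigl(\sum_{i<j}a_{ji}v_i\Bigr)\Bigl(\sum_{i<j}b_{ji}v_i\Bigr),\quad P(x)=\sum_{i\le T}c_iv_i.$$
There are at most $(T+2)^2$ parameters, and $P$ has degree $2^{O(T+1)}$ jointly in $x$ and the parameters.

The set on which a program fails is given by one inequality. For the polar factor it is $(1-P(x)^2)^2>\varepsilon^2$, with $x=\sqrt y$. For inverse roots it is $(1-xP(x)^p)^2>\varepsilon^2$, with $x=y$. The failure sets therefore have VC dimension $O((T+1)^3)$.

Apply the sampling fact to each cluster, with $\tau'=\tau/k$. With probability at least $1-\tau$, every such program that succeeds on $\Lambda'$ succeeds on at least half of each interval $[\ln\lambda-\delta,\ln\lambda+\delta]$. Item 3 of Lemma 6 and (3) then show that it has at least $T_*$ products. Programs with more than $T$ products satisfy this bound trivially.

For the last assertion, let $\Lambda'$ be any finite list in $\Lambda_\delta$. Add to it the endpoints of the components of $\Lambda_\delta$, which can only increase $H$. Inside the components use $\log_2(1+d)\le d/\ln2$. The gaps between components contribute at most $H(\Lambda)$. Hence
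$$H(\Lambda')\le\frac{2+\sum_i\min(2,d_i)}{\ln2}+H(\Lambda)\le4(1+H(\Lambda)). \tag{10}$$
This completes the proof. ∎

### B.5 Proof of Theorem 4

The *gain* of a multiplier $w$ is $\Gamma=w(0)^p$. Let $G$ be the product of the gains applied so far, and let $y$ be the eigenvalue of $Y$ corresponding to $\lambda\in\Lambda$. We say that the state has *slack* $b$ if, for all $\lambda\in\Lambda$,
$$0<y\le1,\qquad\frac1{G\lambda}\le\frac1y\le\frac1{G\lambda}+b. \tag{11}$$
Initially $G=1$ and $b=0$. Define
$$\Delta_w(y)=\frac1{y\,w(y)^p}-\frac1{\Gamma y}.$$
Call $w$ *$B$-admissible* if, at every current eigenvalue,
$$0<w(y)\le w(0),\qquad y\,w(y)^p\le1,\qquad\Delta_w(y)\le B.$$
Since $1/y_{\rm new}=1/(\Gamma y)+\Delta_w(y)$, such a multiplier turns slack $b$ into slack $b/\Gamma+B$.

We also use the inequality $(1-t)^{-p}-1\le2^{p+1}t$ on $[0,1/2]$. It shows that
$$w(y)\ge w(0)(1-\theta y)\ \text{ and }\ \theta y\le\tfrac12\quad\Longrightarrow\quad\Delta_w(y)\le2^{p+1}\theta/\Gamma. \tag{12}$$

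**Claim 4 (Newton steps).** *A run of $j$ Newton multipliers has gain at least $2^j$ and turns slack $b$ into slack $1+2^{-j}b$. Each step satisfies $\|R_{\rm new}\|\le\|R\|^2$.*

*Proof.* Here $\Gamma=(1+1/p)^p\ge2$. Since $y+pw(y)=p+1$, the arithmetic–geometric mean inequality gives $yw(y)^p\le1$. Convexity gives $w(y)^{-p}\le y+(1-y)/\Gamma$, so $\Delta_w\le1-1/\Gamma$. Each step therefore divides $b-1$ by $\Gamma$. Finally, with $r=1-y$, Bernoulli's inequality gives $1-(1-r)(1+r/p)^p\le r^2$. ∎

**Claim 5 (sweeps).** *The multiplier (6) costs $L+O(J)$ products, has gain at least $4^L2^{-O(J)}$, and is $2^{O(J)}$-admissible.*

*Proof.* Note that $\log_2(2L)\le J\le L$. The cost is $L+|\mathcal I|\log_2N_0+O(1)=L+O(J)$. The gain is at least $\gamma^L/(L+1)^p$, and $\gamma^L\ge\frac344^L$.

For $0<y\le1$ we have $0<z_j\le1-1/(4L)$ and $z_j\le\gamma^jy/2$. Moreover,
$$\frac1{z_{j+1}}=\frac1\gamma\Bigl(\frac1{z_j}+\frac1{1-z_j}\Bigr)\le\frac1\gamma\Bigl(\frac1{z_j}+4L\Bigr),\qquad\text{so}\qquad\frac1{z_j}\le\frac2{\gamma^jy}+2L.$$
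If $\gamma^jy\ge1$, then $z_j\ge1/(4L)$ and $(1-z_j)^{N_0}\le e^{-2L}\le4^{-L}$. It follows that $(\gamma^jy)^{1/p}(1-z_j)^{N_0}\le1$ for all $y\in(0,1]$ and $j\le L$. Since $|\mathcal I|\le L$, we get $yw_{\rm sw}(y)^p\le1$. Clearly $0<w_{\rm sw}(y)\le w_{\rm sw}(0)$.

To bound $\Delta_w$, use $(1-z_j)^{N_0}\ge1-N_0\gamma^jy/2$. If $N_0\gamma^Ly\le1$, then (12) with $\theta=N_0\gamma^L/2$ gives $\Delta_w(y)\le2^pN_0(L+1)^p$.

Otherwise, let $j$ be the largest index in $\mathcal I$ with $N_0\gamma^jy\le1$, or let $j=0$ if there is none. The next index is at most $j+J$, so $\gamma^jy\ge4^{-J}/N_0$. The bracket in (6) is at least $\gamma^{j/p}/2$. Hence
$$\Delta_w(y)\le\frac1{yw_{\rm sw}(y)^p}\le2^p4^JN_0(L+1)^p=2^{O(J)}.\qquad∎$$

Put $C_0=64\cdot4^p$. Call $\mu\in\Lambda$ *active* if $1/C_0\le G\mu\le C_0$. Initially, $\lambda_1$ is active.

**Claim 6 (jumps).** *Suppose a round reaches step 3 with slack $65/64$. Let $\Gamma$ be the gain of that step, with $\Gamma=1$ if no jump is made. Then $\Gamma\ge1/C_0$, and the step costs at most $\log_2(1+\max(0,\ln\Gamma))+O(1)$ products. Afterwards the slack is $O(1)$ and some eigenvalue is active.*

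*Proof.* If no jump is made, some $y$ has $y(1-y)>1/32$, so $1/32<y<31/32$. By (11), the corresponding $\lambda$ satisfies $G\lambda>1/32$ and
$$\frac1{G\lambda}\ge\frac{32}{31}-\frac{65}{64}>\frac1{64}.$$
It is therefore active.

Otherwise, every $y$ is either *low*, meaning $y\le1/8$, or *high*, meaning $y\ge7/8$. Since step 2 did not return, $\|R\|>1/4$, so a low value exists. Let $s$ be the largest one.

If the test in step 3 fails at $N'$, then $s(7/8)^{N'}\le2\cdot8^{-N'}$, that is, $7^{N'}\le2/s$. This inequality also holds for $N'=1$. The search therefore ends, with
$$N\le2\log_7(2/s),\qquad sN\le\tfrac14\log_716<\tfrac12. \tag{13}$$
At this $N$ we have $\|YR^N\|>8^{-N}$, so the norm is attained at a low value. Hence $s/2\le s(1-s)^N\le\nu\le2s$. Since $\nu^{-1/p}/4\le w_{\rm jump}(0)\le\nu^{-1/p}/2$, we obtain
$$4^{-p}/2\le\Gamma s\le1. \tag{14}$$
The squarings cost $\log_2N$ products. The claimed bounds on cost and gain now follow from (13) and (14).

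We next check admissibility. Clearly $0<w_{\rm jump}(y)\le w_{\rm jump}(0)$.

- For high $y$, we have $\nu^{-1/p}(1-y)^N\le8^{-N}/\nu<1/2$. So $1/4\le w_{\rm jump}(y)\le3/8$, and $\Delta_w(y)\le\frac874^p$.
- For low $y$, we have $yw_{\rm jump}(y)^p\le s\Gamma\le1$. By (12) with $\theta=N$, together with (13) and (14), $\Delta_w(y)=O(sN)=O(1)$.

The new slack is therefore $O(1)$. Finally, let $\lambda$ correspond to $s$. Before the jump, (11) gives $s\le G\lambda\le2s$. By (14), $\lambda$ is active afterwards. ∎

**Counting the products.** The constants in Claims 5 and 6 do not depend on $c$. By Claims 4 and 5, we can fix $c$ so that step 1 always ends with slack $65/64$ and has total gain at least $C_0^34^L$.

By induction, round $r$ starts with an active eigenvalue $\mu_r$. If it does not return, let $\Gamma_r$ be the gain of its step 3. Comparing the values of $G$ at the start of rounds $r$ and $r+1$ gives
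$$\frac{\mu_r}{\mu_{r+1}}\ge C_04^L\Gamma_r\ge4^L\max(1,\Gamma_r).$$
The algorithm therefore returns after a finite number $\bar r$ of rounds. Put
$$g_r=\ln\frac{\mu_r}{\mu_{r+1}}-L\ln4\ \ge\ \max(0,\ln\Gamma_r),\qquad S=\bar rL+\sum_{r<\bar r}\log_2(1+g_r).$$
By Claim 4, the final Newton steps cost $O(\log_2\ell)$ products. Claims 5 and 6 now give
$$T\le S+O(\bar rJ)+O(\log_2\ell)\le(1+O(\omega))\,S+O(\log_2\ell). \tag{15}$$

*Item 1.* The $\mu_r$ form a sublist of $\Lambda$ with consecutive ratios at least $4$. So both $\bar r-1$ and $\sum_r\log_2(1+g_r)$ are at most $H(\mu_1,\dots,\mu_{\bar r})\le H(\Lambda)$. Substitute in (15).

*Item 2.* The intervals $[2^{-L}\mu_r,2^L\mu_r]$ form an $\bar r$-band set of weight exactly $S$, contained in $\Lambda_{L\ln2}$. Item 4 of Lemma 6 and (3) give
$$\operatorname{OPT}(\Lambda_{L\ln2},\varepsilon)\ge S-O(\bar r)\ge(1-O(1/L))\,S.$$
Together with (15), this proves item 2 when $L$ exceeds a constant. For the remaining bounded values of $L$, it follows from item 1 and Theorem 2 with $\delta=\ln2$.

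*Item 3.* Measure all lengths on the logarithmic scale. The sweep intervals $[4^{-L}\mu_r,\mu_r]$ and the jump intervals $I_r=[\mu_{r+1},4^{-L}\mu_r]$ have disjoint interiors. Let $\Sigma$ be the union of the sweep intervals. Since $\mu_r\in E$, the set $\Sigma\setminus E$ lies in $\bigcup_j[4^{-L}a_j,a_j]$. Hence
$$\bar rL\le\frac{|\Sigma\cap E|}{\ln4}+kL\le W(E)+kL. \tag{16}$$
Subadditivity and the inequality $\log_2(1+x)\le1+x/\ln4$ give
$$\log_2(1+g_r)\le1+\frac{|I_r\cap E|}{\ln4}+\sum_{j:\ (b_j,a_{j+1})\cap I_r\ne\emptyset}\log_2\Bigl(1+\ln\frac{a_{j+1}}{b_j}\Bigr).$$
A gap of $E$ contains no $\mu_r$, so it meets at most one jump interval. Adding these bounds to the first inequality in (16) yields
$$S\le W(E)+kL+\bar r\le(1+1/L)(W(E)+kL).$$
Substitute in (15). ∎

### B.6 Proof of Corollary 5

The proof in Appendix B.5 applies unchanged with a compact set $E\subset(0,\infty)$ in place of $\Lambda$, if norms are read as maxima over $E$. The run then produces one program that is valid on all of $E$.

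For item 1, run it on $\Lambda_\delta$ with $L=1$. The $\mu_r$ form a finite list in $\Lambda_\delta$, so (10) and (15) give $\operatorname{OPT}=O(1+H(\Lambda)+\log_2\ell)$. By (3), $\log_2D\le\operatorname{OPT}+O(1)$. Item 3 of Lemma 6 gives $1+H(\Lambda)+\log_2\ell=O_\delta(1+\log_2D)$. These three bounds prove the equivalences.

For item 2, take $L=\lceil\sqrt{W(E)/k}\,\rceil$. Then $\omega\to0$ and $kL=o(W(E))$. Item 4 of Lemma 6, inequality (3) and item 3 of Theorem 4 give
$$W(E)-O(k)\le\log_2D(E,\varepsilon)\le\operatorname{OPT}(E,\varepsilon)+O(1)\le(1+o(1))\,W(E).\qquad∎$$
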